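# Maximin efficiency of dual divergence estimators under unknown censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dual divergence estimator computed from the Kaplan–Meier estimator has a target that does not depend on the censoring law. We ask how much efficiency this must cost when one knows only that the probability of complete follow-up is at least $\varepsilon$. With one parameter, the best guaranteed efficiency is $\varepsilon\log^2\varepsilon/(1-\varepsilon)^2$ in every regular model, and under monotonicity conditions an explicit convex divergence attains it. With $d\ge2$ parameters, the same efficiency can be guaranteed in every model if and only if $\varepsilon\ge e^{-2\pi}$. Below this threshold we find the best guarantee within a factor of four, uniformly in $d$.

## 1. Introduction

Parametric survival models are seldom exactly true. When the model is wrong, the limit of the maximum likelihood estimator (MLE) depends on the censoring law (Hjort, 1992). Two studies of the same population may then estimate different quantities.

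This dependence disappears if a complete-data criterion is integrated against the Kaplan–Meier estimator. Oakes (1986) did so with the log-likelihood and obtained the approximate MLE (AMLE). Wang (1999) treated general $M$-estimators, and Basu, Basu and Jones (2006) treated density power divergences.

Cherfi (2011) applied the idea to the dual $\phi$-divergence estimators (D$\phi$DEs) of Keziou (2003) and Broniatowski and Keziou (2009). These are indexed by a convex function $\phi$ and an escort parameter. He proposed the AMLE as escort, which gives the limit law of the AMLE for every $\phi$, and left the choice of $\phi$ open.

Under censoring, the AMLE is generally inefficient. We therefore ask: *if the divergence and the escort must be chosen without reference to the censoring law, what efficiency can be guaranteed, and which choice guarantees it?*

With one parameter, we solve this problem over all smooth functionals of the Kaplan–Meier estimator. The solution can be realized as a D$\phi$DE whose escort stays away from the true value. With several parameters, the one-parameter guarantee survives in every dimension exactly down to the follow-up probability $e^{-2\pi}$.

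The earlier comparisons known to us fix the censoring law. Examples are Suzukawa, Imai and Sato (2001) for the AMLE and, in the Cox model, Duroux, Chauvel and O'Quigley (2016), who report efficiencies as low as $0.10$. The available worst-case bounds are those for misspecified weights, based on the Kantorovich inequality (Tukey, 1948; Bloomfield and Watson, 1975). Here they give $4\varepsilon/(1+\varepsilon)^2$. They do not use the monotonicity of a survival function, which turns out to be worth an unbounded factor. The maximin efficiency principle is that of Gastwirth (1966); see Bose and Slud (1995) for censored rank tests.

Section 2 defines the estimators and the loss. Section 3 states the maximin results, and Section 4 constructs estimators that attain them. Section 5 treats the exponential model. All proofs are in the Appendix.

## 2. Dual divergences and their efficiency under censoring

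Let the lifetime have hazard $\lambda_\alpha$, where $\alpha$ ranges over an open set $\Theta\subset\mathbb R^d$, and let the study end at $\tau<\infty$. Write $X$ for the lifetime stopped at $\tau$. Its law $P_\alpha$ has density $p_\alpha$ with respect to Lebesgue measure plus a unit mass at $\tau$. The true law is $P=P_{\theta_0}$, and $\mu$ is its restriction to $[0,\tau)$.

We observe $n$ independent copies of $Z=\min(X,Y)$ and $\delta=1_{\{X\le Y\}}$, where $Y\ge0$ is independent of $X$. Put $g(x)=\Pr(Y\ge x)$. Let $\widehat P_n$ be the Kaplan–Meier estimator on $[0,\tau)$, with its remaining mass placed at $\tau$. Set
$$s_\alpha=\partial_\alpha\log p_\alpha,\qquad a_\alpha=\partial_\alpha\log\lambda_\alpha,$$
and omit the subscript at $\theta_0$. Two conditions are assumed throughout.

- **(R.0)** $g$ belongs to $\mathcal G_\varepsilon=\{g:g(\tau)\ge\varepsilon\}$, where $\varepsilon\in(0,1)$ is given.
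- **(R.1)** $\log\lambda_\alpha(x)$ is $C^3$ on $\Theta\times[0,\tau]$, and $I=\int aa^\top d\mu$ is nonsingular.

Condition (R.0) is the usual positivity assumption with its constant made explicit. Condition (R.1) is needed for the limit laws. The optimization in Section 3 uses only that $a\in L^2(\mu)$ and that $I$ is nonsingular.

Let $\phi$ be $C^2$ on $(0,\infty)$ with $\phi(1)=\phi'(1)=0$ and $\phi''>0$. The D$\phi$DE with escort $\theta$, written $\widehat\alpha_\phi(\theta)$, maximizes $\int h(\theta,\alpha)\,d\widehat P_n$ locally in $\alpha$, where
$$h(\theta,\alpha)=\int\phi'\Big(\frac{p_\theta}{p_\alpha}\Big)dP_\theta-\frac{p_\theta}{p_\alpha}\phi'\Big(\frac{p_\theta}{p_\alpha}\Big)+\phi\Big(\frac{p_\theta}{p_\alpha}\Big).$$
With $w(y)=y^2\phi''(y)$, the gradient of this criterion is
$$\int w(p_\theta/p_\alpha)\,s_\alpha\,d(\widehat P_n-P_\alpha).\tag{2.1}$$
The Cressie–Read power divergence $\phi_\gamma$ has $w(y)=y^\gamma$.

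We use three known facts. For $b\in L^2(\mu)$, put
$$\psi_b(x)=b(x)1_{\{x<\tau\}}-\int_0^xb(y)\lambda(y)\,dy .$$

1. The map $b\mapsto\psi_b$ is an isometry onto the centred functions of $L^2(P)$. Its inverse is $b(x)=\psi_b(x)-E[\psi_b(X)\mid X>x]$, and $s=\psi_a$ (Ritov and Wellner, 1988; Efron and Johnstone, 1990).
2. For vector-valued $b$, $\sqrt n\int\psi_b\,d\widehat P_n$ is asymptotically normal with mean zero and covariance $V_g(b)=\int bb^\top g^{-1}d\mu$ (Stute, 1995; Akritas, 2000).
3. The process $\sqrt n(\widehat P_n-P)([0,x])$, $x<\tau$, converges weakly in the uniform norm to a process with uniformly continuous paths (Gill, 1983).

Call $\widehat\alpha$ a *plug-in estimator with kernel $b$* if, for every $g\in\mathcal G_\varepsilon$,
$$\widehat\alpha-\theta_0=\int\psi_b\,d\widehat P_n+o_P(n^{-1/2}),\qquad b\in\mathcal B=\Big\{b\in L^2(\mu)^d:\int ba^\top d\mu=\mathrm{Id}\Big\},$$
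where $b$ does not depend on $g$. The constraint says that $P(\psi_bs^\top)=\mathrm{Id}$, which is the differentiated form of Fisher consistency. The class therefore contains the smooth Fisher-consistent functionals of $\widehat P_n$, including D$\phi$DEs and density power divergence estimators. The AMLE has kernel $I^{-1}a$.

The Fisher information in $(Z,\delta)$ is $I_g=\int aa^\top g\,d\mu$. We measure the loss relative to the MLE by
$$R(b,g)=\frac1d\operatorname{tr}\{I_gV_g(b)\}=\frac1d\iint\{a(x)^\top b(y)\}^2\,\frac{g(x)}{g(y)}\,d\mu(x)\,d\mu(y),\tag{2.2}$$
and call $1/R$ the efficiency. For $d=1$ this is the usual asymptotic relative efficiency. In general, $dR$ is the mean of the limit law of $2n$ times the Kullback–Leibler divergence between the true and fitted laws of $(Z,\delta)$. The corresponding mean for the MLE is $d$. Define
$$\overline R(b)=\sup_{g\in\mathcal G_\varepsilon}R(b,g),\qquad R^*=\inf_{b\in\mathcal B}\overline R(b).$$
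By Lemma 1 in the Appendix, the infimum is attained at a unique kernel $b^*$. We write $\psi^*=\psi_{b^*}$.

## 3. Maximin properties

Put
$$L=\log\frac1\varepsilon,\qquad C=\frac{(1-\varepsilon)^2}{\varepsilon L^2}=\Big(\frac{\sinh(L/2)}{L/2}\Big)^2 .$$

### 3.1. One parameter

**Theorem 1.** *If $d=1$, then $R^*=C$ in every model, and*
$$b^*=\frac{1-\varepsilon}{LI}\,\frac av,\qquad v(x)=\varepsilon+\frac{1-\varepsilon}{I}\int_0^xa^2\,d\mu .\tag{3.1}$$
*The AMLE has maximal loss $(1+\varepsilon)^2/(4\varepsilon)=\cosh^2(L/2)$.*

The maximal loss of the AMLE, and hence of a D$\phi$DE with a consistent escort, exceeds the optimum for every $\varepsilon$. The ratio is asymptotic to $L^2/4$ as $\varepsilon\to0$.

### 3.2. Several parameters

For $d\ge2$, let $\rho_d(\varepsilon)$ be the supremum of $R^*$ over all $d$-parameter models satisfying (R.1). Thus $1/\rho_d(\varepsilon)$ is the largest efficiency that can be guaranteed in every such model.

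**Theorem 2.** *For every $d\ge2$,*
$$\rho_d(\varepsilon)=C\quad\text{if }\varepsilon\ge e^{-2\pi},\qquad\qquad\rho_d(\varepsilon)>C\quad\text{if }\varepsilon<e^{-2\pi}.$$

Since $e^{-2\pi}\approx0.0019$, additional parameters cost nothing at ordinary levels of follow-up.

The number $2\pi$ arises as follows. The maximal loss is attained by laws under which all withdrawals occur at a single time $t$. The times $t=0$ and $t=\tau$ give the same loss, so these laws form a circle. Averaging the loss over the circle gives a convolution, whose $j$th Fourier coefficient has a real part with the sign of $L^2-4\pi^2j^2$.

Below the threshold, the cost grows linearly with the dimension and then saturates.

**Theorem 3.** *For all $d\ge2$ and $\varepsilon\in(0,1)$,*
$$\frac14\min\Big\{d,\,1+\frac L{2\pi}\Big\}\le\frac{\rho_d(\varepsilon)}{C}\le\min\Big\{d,\,1+\frac L{2\pi}\Big\}.$$
*For fixed $d$, $\rho_d(\varepsilon)/C\to d$ as $\varepsilon\to0$.*

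As $\varepsilon\to0$, the best guarantee is therefore asymptotic to $\varepsilon L^2/d$ in fixed dimension. The best guarantee valid in all dimensions has order $\varepsilon L$, whereas the Kantorovich bound has order $\varepsilon$.

## 4. Adaptive choice of the divergence

We first realize (3.1) by a divergence. Fix an escort $\theta$ and put $r=p_\theta/p_{\theta_0}$.

- **(R.2)** $d=1$. Each of $s$ and $r$ is strictly monotone on $[0,\tau]$, has derivative bounded away from zero on $[0,\tau)$, and jumps at $\tau$. Also $s(\tau-)\ne0$.

This is a strict monotone likelihood ratio condition, and it forces $\theta\ne\theta_0$. In the exponential model it holds for every $\theta\ne\theta_0$, provided $\theta_0\tau\ne1$.

If $s$ vanishes at some $x_0\in(0,\tau)$, put $c=\psi^*(x_0)$. Otherwise put $c=\{\psi^*(\tau-)+\psi^*(\tau)\}/2$. Define
$$w^*(r(x))=\frac{\psi^*(x)-c}{s(x)},\qquad \phi^*(y)=\int_1^y(y-z)\,\frac{w^*(z)}{z^2}\,dz .\tag{4.1}$$
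The quotient is extended by continuity at $x_0$. We then extend $w^*$ continuously to $(0,\infty)$, linearly between $r(\tau-)$ and $r(\tau)$ and by constants on the two outer intervals.

The function $\phi^*$ does not involve $g$, but it does involve $\theta_0$. Let $\widetilde\theta_n$ be a $\sqrt n$-consistent pilot, and let the escort $\theta_n$ converge to $\theta$ in probability. Let $\phi_n^*$ be (4.1) computed at $(\widetilde\theta_n,\theta_n)$. All criteria below are maximized over a closed ball of sufficiently small fixed radius about the pilot.

**Theorem 4.** *Under (R.2), $\phi^*$ is strictly convex and $\widehat\alpha_{\phi_n^*}(\theta_n)$ is a plug-in estimator with kernel $b^*$. Hence, for every $g\in\mathcal G_\varepsilon$,*
$$\sqrt n\,\{\widehat\alpha_{\phi_n^*}(\theta_n)-\theta_0\}\overset{d}{\longrightarrow}\mathcal N(0,V_g(b^*)),\qquad V_g(b^*)\le C/I_g .$$

If the pilot is the AMLE and the escort is a function of it, the whole procedure is a functional of $\widehat P_n$.

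In any dimension, the optimum is attained by a one-step estimator and can be approached by averaging power divergence estimators. Let $\psi_\alpha^*$ denote $\psi^*$ computed at the parameter value $\alpha$.

**Theorem 5.** *Let $d\ge1$.*

*(i) The estimator $\widetilde\theta_n+\int\psi^*_{\widetilde\theta_n}d\widehat P_n$ is a plug-in estimator with kernel $b^*$.*

*(ii) Suppose that $r$ is strictly monotone and that $s\ne0$ $P$-almost surely. For each $\eta>0$ there are finitely many $\gamma_k\in[0,1]$ and matrices $B_k$, with $\sum_kB_k=\mathrm{Id}$, such that $\sum_kB_k\widehat\alpha_{\phi_{\gamma_k}}(\theta)$ has maximal loss at most $R^*+\eta$. These choices depend on $\theta_0$ but not on $g$.*

## 5. Numerical illustration

Take exponential lifetimes with $\theta_0=1$ and $\tau=L$. Then $v(x)=1+\varepsilon-e^{-x}$ and
$$\psi^*(x)=\frac1L\left\{\frac{1_{\{x<\tau\}}}{v(x)}-\frac{x+\log(v(x)/\varepsilon)}{1+\varepsilon}\right\}.$$
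With escort $\theta=2$, we have $r(x)=2e^{-x}$ for $x<\tau$ and $r(\tau)=\varepsilon$, so (4.1) is explicit.

Under exponential censoring, $g(x)=e^{-x}$, direct integration gives
$$R(a/I,g)=\frac{L(1+\varepsilon)}{2(1-\varepsilon)},\qquad R(b^*,g)=\frac C2+\frac{1-\varepsilon}{(1+\varepsilon)L}.$$
Table 1 evaluates these formulas and those of Theorem 1.

**Table 1.** Asymptotic efficiency relative to the MLE.

| $\varepsilon$ | AMLE, worst case | $\phi^*$, worst case | AMLE, $g=e^{-x}$ | $\phi^*$, $g=e^{-x}$ |
|---|---|---|---|---|
| 0.5 | 0.889 | 0.961 | 0.962 | 0.999 |
| 0.2 | 0.556 | 0.809 | 0.828 | 0.969 |
| 0.1 | 0.331 | 0.655 | 0.711 | 0.893 |
| 0.05 | 0.181 | 0.497 | 0.604 | 0.765 |
| 0.01 | 0.039 | 0.216 | 0.426 | 0.396 |

The maximin estimator does not dominate the AMLE, as the last row shows. With no censoring before $\tau$ its efficiency is still $1/C$, so $\varepsilon$ should not be chosen needlessly small.

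## 6. Concluding remarks

For $\varepsilon\ge e^{-2\pi}$, a target free of the censoring law can be estimated with efficiency at least $\varepsilon\log^2\varepsilon/(1-\varepsilon)^2$ in every regular model. This constant is sharp in each dimension.

For $d\ge2$ and $\varepsilon<e^{-2\pi}$, the exact value of $\rho_d(\varepsilon)$ remains open. So does the problem in which the average eigenvalue in (2.2) is replaced by the largest. We have not studied resistance to outliers.

## Appendix A. Proofs

### A.1. Reduction to a single withdrawal time

For $t\in[0,\tau]$, let $g_t(x)=1$ for $x\le t$ and $g_t(x)=\varepsilon$ for $x>t$. Then $g_t\in\mathcal G_\varepsilon$. For a probability $\pi$ on $[0,\tau]$, write $R(b,\pi)=\int R(b,g_t)\,d\pi(t)$.

**Lemma 1.**

*(i) $\overline R(b)=\max_tR(b,g_t)$.*

*(ii) $\overline R$ is continuous and has a unique minimizer on $\mathcal B$, to which every minimizing sequence converges.*

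*(iii) $R^*=\max_\pi\inf_{b\in\mathcal B}R(b,\pi)$.*

*Proof.* (i) For $g\in\mathcal G_\varepsilon$, the function $-L^{-1}\log g$ is nondecreasing and left-continuous, vanishes at $0$, and is at most $1$. It therefore equals $\pi([0,x))$ for some probability $\pi$, which means that $\log g=\int\log g_t\,d\pi(t)$. Jensen's inequality gives
$$\frac{g(x)}{g(y)}\le\int\frac{g_t(x)}{g_t(y)}\,d\pi(t).$$
By (2.2), $R(b,g)\le R(b,\pi)$. This is an elementary form of interpolation with change of measure (Stein and Weiss, 1958). Since $\mu$ has no atoms, $R(b,g_t)$ is continuous in $t$, and (i) follows.

(ii) Each $R(\cdot,g)$ is a quadratic form lying between $\varepsilon$ and $\varepsilon^{-1}$ times $d^{-1}\int b^\top Ib\,d\mu$. Their supremum is thus continuous and strongly convex. The set $\mathcal B$ is closed and affine, which gives (ii).

(iii) Sion's (1958) theorem allows infimum and supremum to be exchanged for a separately continuous convex–concave function on a product of convex sets, one of which is compact. It applies to $R(b,\pi)$, with the weak topology on $\pi$. The maximum is attained by upper semicontinuity. ∎

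### A.2. Proof of Theorem 1

Let $b$ be the kernel in (3.1). The function $v$ increases from $\varepsilon$ to $1$, with $dv=(1-\varepsilon)I^{-1}a^2d\mu$. Thus $\int ba\,d\mu=L^{-1}\int dv/v=1$, so $b\in\mathcal B$. Moreover $I_{g_t}=Iv(t)$ and
$$V_{g_t}(b)=\frac{1-\varepsilon}{L^2I}\left\{\int_\varepsilon^{v(t)}\frac{dv}{v^2}+\frac1\varepsilon\int_{v(t)}^1\frac{dv}{v^2}\right\}=\frac{C}{Iv(t)} .$$
Hence $R(b,g_t)=C$ for all $t$, and $\overline R(b)=C$ by Lemma 1.

For the lower bound, take $d\pi=dv/(Lv)$. Then
$$\int\frac{I_{g_t}}{g_t(y)}\,d\pi(t)=\frac IL\left\{\frac{v(y)-\varepsilon}\varepsilon+1-v(y)\right\}=\frac{I(1-\varepsilon)}{L\varepsilon}\,v(y).$$
For any $b\in\mathcal B$, the Cauchy–Schwarz inequality now gives
$$R(b,\pi)=\frac{I(1-\varepsilon)}{L\varepsilon}\int b^2v\,d\mu\ \ge\ \frac{I(1-\varepsilon)}{L\varepsilon}\Big(\int\frac{a^2}v\,d\mu\Big)^{-1}=C .$$

Finally, with $z=I^{-1}\int_0^ta^2d\mu$, the AMLE has loss $1+z(1-z)(1-\varepsilon)^2/\varepsilon$ at $g_t$. This is largest at $z=1/2$. ∎

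### A.3. Proofs of Theorems 2 and 3

Put
$$\ell=\frac L{2\pi},\qquad\beta(\xi)=\frac{1-\xi^2}{(1+\xi^2)^2},\qquad F_m=\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)\beta(j/\ell).$$

**Step 1: a periodic kernel.** Let
$$\kappa(z)=e^{-Lz}\{1+(e^L-1)z\},\qquad0\le z\le1 .$$
Since $\kappa(0)=\kappa(1)=1$, it extends to a positive Lipschitz function of period $1$. For any probability $\pi$, with $u(x)=\pi([0,x))$, we claim that
$$\int\frac{g_t(x)}{g_t(y)}\,d\pi(t)=e^{L\{u(y)-u(x)\}}\,\kappa\big(u(y)-u(x)\big).\tag{A.1}$$
Let $z=|u(y)-u(x)|$. If $x\le y$, the left side is $1+(e^L-1)z=e^{Lz}\kappa(z)$. If $x>y$, it is $1-(1-e^{-L})z=e^{-Lz}\kappa(1-z)$. This proves (A.1).

Integration by parts gives
$$\widehat\kappa_j=\int_0^1\kappa(z)e^{-2\pi\mathrm ijz}dz=\frac{(1-\varepsilon)^2}{\varepsilon\,(L+2\pi\mathrm ij)^2},\qquad\operatorname{Re}\widehat\kappa_j=C\,\beta(j/\ell).\tag{A.2}$$
In particular, the Fourier series of $\kappa$ converges absolutely.

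**Step 2: an upper bound free of the dimension.** Fix a model and a probability $\pi$. Set
$$J=\int e^{-Lu}aa^\top d\mu,\qquad b=e^{-Lu}J^{-1}a,\qquad q=e^{-Lu/2}J^{-1/2}a .$$
Then $b\in\mathcal B$ and $\int qq^\top d\mu=\mathrm{Id}$. Let $A_j=\int e^{2\pi\mathrm iju}qq^\top d\mu$. By (2.2) and (A.1),
$$d\,R(b,\pi)=\iint\{q(x)^\top q(y)\}^2\,\kappa\big(u(y)-u(x)\big)\,d\mu(x)\,d\mu(y)=\sum_{j\in\mathbb Z}\widehat\kappa_j\,\|A_j\|_{\mathrm{HS}}^2 .$$
We have $A_{-j}=\overline{A_j}$, so only the real parts of the $\widehat\kappa_j$ contribute. By Cauchy–Schwarz each $A_j$ has operator norm at most $1$, so $\|A_j\|_{\mathrm{HS}}^2\le d$. Since $\pi$ was arbitrary, Lemma 1(iii) and (A.2) give
$$R^*\le C\sum_{j\in\mathbb Z}\max\{\beta(j/\ell),0\}.$$
If $\ell\le1$, only $j=0$ contributes. In general, $\beta$ decreases on $[0,1]$ and $\int_0^1\beta=1/2$, so the sum is at most $1+\ell$. Thus
$$\rho_d\le C\quad\text{if }\ell\le1,\qquad\qquad\rho_d\le C(1+\ell)\quad\text{for all }\ell.\tag{A.3}$$

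**Step 3: the bound $\rho_d\le dC$.** We use a fixed point in the spirit of Lewis's (1978) change of density. Consider the compact convex set of symmetric matrices $H$ with $\varepsilon I^{-1}\le H\le I^{-1}$. For such $H$, put $a_H=(a^\top Ha)^{1/2}$, and let $v_H$ be the function $v$ of (3.1) for the scalar problem with $a_H$ in place of $a$.

Since $\varepsilon\le v_H\le1$, the continuous map
$$H\mapsto\Big(\int aa^\top v_H^{-1}d\mu\Big)^{-1}$$
sends this set into itself. By Brouwer's theorem it has a fixed point $H$.

Then $b=Ha/v_H$ belongs to $\mathcal B$, and taking traces gives $\int a_H^2v_H^{-1}d\mu=d$. So $b_H=a_H/(d\,v_H)$ is the scalar kernel (3.1) for $a_H$. By Cauchy–Schwarz,
$$\{a(x)^\top b(y)\}^2\le d^2\,a_H(x)^2\,b_H(y)^2 .$$
Inserting this in (2.2) and applying the calculation of A.2 to $a_H$ yields $R(b,g)\le dC$ for every $g\in\mathcal G_\varepsilon$.

**Step 4: lower bounds.** We show that, for every decomposition $d=\sum_km_k$ into positive integers,
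$$\rho_d\ge\frac Cd\sum_km_kF_{m_k}.\tag{A.4}$$

For $m\ge1$, consider the span of the functions $e^{2\pi\mathrm i\nu x}$, where $\nu$ runs from $-(m-1)/2$ to $(m-1)/2$ in unit steps. This space is invariant under conjugation and translation. Let $q_m$ be a column vector of real functions forming an orthonormal basis of it in $L^2[0,1]$. Then $q_mq_m^\top$ has period $1$, and
$$q_m(x)^\top q_m(y)=D_m(y-x),\qquad D_m(z)=\sum_\nu e^{2\pi\mathrm i\nu z}.$$
Put $W_m(y)=\int_0^1\kappa(y-x)q_m(x)q_m(x)^\top dx$, so that $W_m\ge(\min\kappa)\,\mathrm{Id}$. By translation invariance,
$$W_m(y)q_m(y)=\int_0^1\kappa(z)D_m(z)q_m(y-z)\,dz=\Lambda_mq_m(y)$$
for a constant matrix $\Lambda_m$. Since $D_m^2=\sum_{|j|<m}(m-|j|)e^{2\pi\mathrm ijz}$, it follows that
$$\operatorname{tr}\Lambda_m=\int_0^1q_m^\top\Lambda_m^\top W_m^{-1}\Lambda_mq_m=\int_0^1q_m^\top W_mq_m=\int_0^1\kappa D_m^2=C\,mF_m .\tag{A.5}$$

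Now stack the vectors $\sqrt2\cos(2\pi kNx)\,q_{m_k}(x)$, $k=1,2,\dots$, into $Q_N(x)\in\mathbb R^d$. By the Riemann–Lebesgue lemma, $Q_NQ_N^\top$ converges weakly to the block diagonal matrix with blocks $q_{m_k}q_{m_k}^\top$. The equicontinuous functions
$$W^N(y)=\int_0^1\kappa(y-x)Q_N(x)Q_N(x)^\top dx$$
therefore converge uniformly to $\operatorname{diag}(W_{m_k})$.

Consider the model
$$\tau=1,\qquad\theta_0=0,\qquad\lambda_\alpha(x)=\exp\{\alpha^\top a(x)\},\qquad a(x)=e^{(L+1)x/2}Q_N(x).$$
It satisfies (R.1) for large $N$, and $d\mu=e^{-x}dx$. Write $b\in\mathcal B$ as $b(y)=e^{(1-L)y/2}f(y)$, so that the constraint becomes $\int_0^1fQ_N^\top=\mathrm{Id}$. Take $\pi$ uniform and $\Lambda=\operatorname{diag}(\Lambda_{m_k})$. By (A.1) and completion of the square,
$$d\,R(b,\pi)=\int_0^1f^\top W^Nf\ \ge\ 2\operatorname{tr}\Lambda-\int_0^1Q_N^\top\Lambda^\top(W^N)^{-1}\Lambda Q_N .$$
The right side does not depend on $b$. By (A.5) it tends to $C\sum_km_kF_{m_k}$ as $N\to\infty$. This proves (A.4).

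**Step 5: Theorem 2.** Blocks of size one give $\rho_d\ge C$, because $F_1=1$. With (A.3), this gives $\rho_d=C$ for $\ell\le1$. For $\ell>1$, one block of size two and $d-2$ blocks of size one give
$$\rho_d\ge C\{1+2\beta(1/\ell)/d\}>C .$$

**Step 6: Theorem 3.** The upper bound follows from (A.3) and Step 3. A single block gives $\rho_d\ge CF_d$, and $F_d\to d$ as $\ell\to\infty$. This proves the limit.

For $\ell<1$, the lower bound follows from $\rho_d\ge C$. Otherwise let $m=\min(d,\lfloor\ell\rfloor)$. On $[0,1]$ we have $\beta(\xi)\ge(1-\xi)^2$, because $(1-\xi)(1+\xi^2)\le1$ and $1+\xi^2\le1+\xi$. Hence
$$F_m\ge\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)^3=\frac{m^2+1}{2m}\ge\max\Big\{1,\frac m2\Big\}.$$
Use $\lfloor d/m\rfloor$ blocks of size $m$, which cover at least half of the coordinates, and complete with blocks of size one. Then (A.4) gives
$$\frac{\rho_d}C\ge\frac{F_m+1}2\ge\frac{m+2}4\ge\frac14\min(d,1+\ell).\qquad∎$$

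### A.4. Proof of Theorem 4

Let $\|f\|_{\mathbf v}$ be the sum of the supremum norm and the total variation of $f$ on $[0,\tau]$.

**Lemma 2.** *The supremum of $|\int f\,d(\widehat P_n-P)|$ over $\|f\|_{\mathbf v}\le1$ is $O_P(n^{-1/2})$. If random functions $f_n$ satisfy $\|f_n\|_{\mathbf v}=O_P(1)$ and $P|f_n|=o_P(1)$, then $\int f_n\,d(\widehat P_n-P)=o_P(n^{-1/2})$.*

*Proof.* A signed measure $\nu$ of total mass zero satisfies $|\int f\,d\nu|\le\|f\|_{\mathbf v}\sup_x|\nu([0,x])|$. Applied to $\nu_n=\sqrt n(\widehat P_n-P)$, this and fact 3 give the first claim.

Split $[0,\tau)$ into $M$ equal intervals. Form $\nu_n^M$ by spreading the $\nu_n$-mass of each interval proportionally to $P$, keeping the atom at $\tau$. For fixed $M$, the $P$-density of $\nu_n^M$ is uniformly $O_P(1)$, so $\int f_n\,d\nu_n^M=o_P(1)$. By fact 3, $\sup_x|(\nu_n-\nu_n^M)([0,x])|$ tends to zero in probability as $n\to\infty$ and then $M\to\infty$. The same inequality, applied to $\nu_n-\nu_n^M$, finishes the proof. ∎

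**Lemma 3.** *Let $d\ge1$ and $\theta_n\to\theta$ in probability. Fix a compact interval in $(0,\infty)$ whose interior contains the closure of the range of $r$. Suppose that on this interval $w_n(y)=y^2\phi_n''(y)$ has Lipschitz constant $O_P(1)$ and converges uniformly in probability to a positive Lipschitz function $w$. Put $f=w(r)s$ and $S=P(fs^\top)$. Then*
$$\widehat\alpha_{\phi_n}(\theta_n)-\theta_0=S^{-1}\int f\,d(\widehat P_n-P)+o_P(n^{-1/2}).$$

*Proof.* Let $f_{n,\alpha}=w_n(p_{\theta_n}/p_\alpha)s_\alpha$ and $\alpha_z=\theta_0+z(\alpha-\theta_0)$. By (2.1), the gradient of the criterion is
$$\Psi_n(\alpha)=\int f_{n,\alpha}\,d(\widehat P_n-P)-S_n(\alpha)(\alpha-\theta_0),\qquad S_n(\alpha)=\int_0^1P_{\alpha_z}(f_{n,\alpha}s_{\alpha_z}^\top)\,dz .$$
By (R.1) and Lemma 2, the first term is $O_P(n^{-1/2})$ uniformly on the ball. If the radius is small enough, then with probability tending to one, $S_n(\alpha)$ is uniformly close to the positive definite matrix $S$ and the ball contains $\theta_0$.

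A maximizer $\widehat\alpha$ then satisfies $(\widehat\alpha-\theta_0)^\top\Psi_n(\widehat\alpha)\ge0$. This forces $\widehat\alpha-\theta_0=O_P(n^{-1/2})$. So, with probability tending to one, $\widehat\alpha$ is interior and $\Psi_n(\widehat\alpha)=0$. Finally, $S_n(\widehat\alpha)\to S$ in probability, and Lemma 2 applies to $f_{n,\widehat\alpha}-f$. ∎

We now prove the theorem. Replacing $\alpha$ by $-\alpha$ if necessary, assume that $s$ decreases. Fact 1 gives $a>0$ on $[0,\tau)$, and $a(\tau)=s(\tau-)-s(\tau)>0$. By (3.1), $b^*=\chi a$ with $\chi$ positive and decreasing. Therefore
$$(\psi^*)'=\chi s'+\chi'a\le\chi s'<0\quad\text{on }[0,\tau),\qquad\psi^*(\tau-)-\psi^*(\tau)=\chi(\tau)a(\tau)>0 .$$

Let $\omega=(\psi^*-c)/s$. Since $Ps=0$, we have $s(0)>0>s(\tau)$. There are two cases.

- If $s(\tau-)>0$, the numerator and denominator of $\omega$ are positive and bounded away from zero on $[0,\tau)$.
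- If $s(\tau-)<0$, the zero $x_0$ exists, and for $x<\tau$,
$$\omega(x)=\frac{\int_0^1(\psi^*)'(x_0+z(x-x_0))\,dz}{\int_0^1s'(x_0+z(x-x_0))\,dz}.$$

In both cases $\omega$ is Lipschitz and bounded below by a positive constant on $[0,\tau)$, and $\omega(\tau)>0$. By the conditions on $r$, the function $w^*$ is positive and Lipschitz. Hence $\phi^*$ is strictly convex.

By (R.1), condition (R.2) persists near $(\theta_0,\theta)$, these bounds are locally uniform, and $\omega$ and $r$ vary continuously in the supremum norm. So the functions $w_n^*$ satisfy the hypotheses of Lemma 3, with $f=w^*(r)s=\psi^*-c$. Since $S=P(\psi^*s)=1$, the estimator has kernel $b^*$. Fact 2 and Theorem 1 give the limit law and the variance bound. ∎

### A.5. Proof of Theorem 5

(i) Let $\pi^*$ attain the maximum in Lemma 1(iii). Then $b^*$ minimizes $\int b^\top Wb\,d\mu$ over $\mathcal B$, where
$$W(y)=\int\frac{I_{g_t}}{g_t(y)}\,d\pi^*(t).$$
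This matrix function is nondecreasing and lies between $\varepsilon I$ and $\varepsilon^{-1}I$. The first-order condition gives $b^*=W^{-1}\Lambda a$ with $\Lambda=(\int Wb^*a^\top d\mu)I^{-1}$, and we use this version of $b^*$. The bound $R^*\le dC$ controls the $L^2$ norm of $b^*$, and hence controls $\Lambda$. It follows that $\|\psi_\alpha^*\|_{\mathbf v}$ is bounded for $\alpha$ near $\theta_0$.

As $\alpha\to\theta_0$, we have $a_\alpha\to a$ and $p_\alpha/p_{\theta_0}\to1$ uniformly. The maximal losses computed at $\alpha$ and at $\theta_0$ thus differ by a factor $1+o(1)$, uniformly in $b$. Also, kernels that are bounded in $L^2$ pass between the two constraint sets on multiplication by matrices tending to $\mathrm{Id}$. After this normalization, $b_\alpha^*$ is a minimizing family at $\theta_0$. Lemma 1(ii) gives $b_\alpha^*\to b^*$, so $\psi_\alpha^*\to\psi^*$ in $L^2(P)$.

Since $P_\alpha\psi_\alpha^*=0$ and $P(\psi^*s^\top)=\mathrm{Id}$, Lemma 2 yields
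$$\begin{aligned}\int\psi^*_{\widetilde\theta_n}d\widehat P_n&=\int\psi^*_{\widetilde\theta_n}d(\widehat P_n-P)-\int\psi^*_{\widetilde\theta_n}d(P_{\widetilde\theta_n}-P)\\&=\int\psi^*d\widehat P_n-(\widetilde\theta_n-\theta_0)+o_P(n^{-1/2}).\end{aligned}$$
This proves (i).

(ii) By Lemma 3, $\widehat\alpha_{\phi_\gamma}(\theta)$ has influence function
$$\psi^{(\gamma)}=\{P(r^\gamma ss^\top)\}^{-1}\{r^\gamma s-P(r^\gamma s)\}.$$
Suppose that a centred scalar function $e\in L^2(P)$ is orthogonal to every coordinate of every $\psi^{(\gamma)}$, $\gamma\in[0,1]$. Then $P(es\,r^\gamma)=0$ for these $\gamma$. Differentiating at $\gamma=0$ shows that all moments of the bounded function $\log r$ vanish under the vector measure $es\,dP$. Since $r$ is strictly monotone, $es=0$ almost surely, so $e=0$.

The coordinates therefore span a dense subspace of the centred functions, and $\psi^*$ is an $L^2$ limit of finite sums $\sum_kB_k\psi^{(\gamma_k)}$. Integrating against $s^\top$ shows that $\sum_kB_k\to\mathrm{Id}$. We may thus normalize the matrices to sum to $\mathrm{Id}$, and the continuity of $\overline R$ completes the proof. ∎
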